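# The Price of Non-Additive Utilities in Nearest-Neighbor Data Debugging

Claude

*Autonomous unpublished manuscript*

### Fairness Metrics Meet the Square-Root Phenomenon

## Abstract

Shapley values of training examples can be computed in polynomial time for nearest-neighbor classifiers, even behind a data processing pipeline, when the utility is a sum over validation examples. Equalized odds difference, precision and F1 are not such sums. We determine the cost of dropping additivity.

For every non-polynomial metric of the confusion counts, exact 1-NN Shapley over $n$ training examples is in PTIME with one feature and #P-hard with two. For polynomial-size validation sets, the Exponential Time Hypothesis makes its complexity $2^{\tilde\Theta(\sqrt n)}$ with two features and $2^{\Theta(n)}$ with three. For polynomial metrics of degree $k$, the best exponent of the running time is $\Theta(\sqrt k)$ with two features and $\Theta(k)$ with three. For equalized odds, even the sign of one value is NP-hard to determine in the plane.

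## 1 Introduction

Data debugging asks which training examples are responsible for a model's failures. The Shapley value gives a principled answer, and for $K$-nearest-neighbor (KNN) classifiers it can be computed exactly [2]. Karlaš et al. [1] extended this to KNN classifiers behind map, fork and one-to-many join pipelines, which they call *canonical*. Their Theorem 4.1 assumes that the utility is *additive* over the validation set.

***Data Importance for Fairness.*** One of their main applications falls outside this assumption. Equalized odds difference is the largest of several gaps between groups, and which gap is largest depends on the training subset. Their system, DataScope, selects the gap once, on the full training set, and values the resulting additive surrogate. This raises a question:

> *How far beyond additive utilities can exact nearest-neighbor Shapley values go, and at what cost?*

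***Technical Contributions.*** Let $n$ and $m$ be the training and validation sizes, and let $N=n+m$. The table summarizes our answer. The running-time lower bounds assume ETH, or SETH in the last row.

| Features | Polynomial metric of degree $k$ | Non-polynomial metric |
|---|---|---|
| 1 | exponent independent of $k$ | PTIME |
| 2 | $N^{\Theta(\sqrt k)}$ | #P-hard; between $2^{\Omega(\sqrt n)}$ and $N^{O(\sqrt n)}$ |
| 3 or more | $N^{\Theta(k)}$ | $2^{\Theta(n)}$ |
| unbounded | $m^k$ is optimal | $2^n$ is optimal |

**The first contribution** is a reduction that works for every metric. It uses Shapley values to extract statistics of balls that contain no training example in their interior. Geometric constructions then give the lower bounds.

**The second contribution** is a pair of planar algorithms showing that the square roots are real.

**The third contribution** concerns equalized odds. Unless P = NP, no efficiently computable surrogate always preserves the signs of its Shapley values.

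## 2 Preliminaries

**Random Coalitions.** Let $\mathbb E_p^{D}$ denote expectation over a subset $S\subseteq D$ that keeps each tuple independently with probability $p$. Put $q=1-p$. By Owen's formula [10], the Shapley value of tuple $i$ under utility $u$ is

$$\varphi_i=\int_0^1 \mathbb E_p^{D\setminus i}\big[u(S\cup i)-u(S)\big]\,dp=\int_0^1\frac{\mathbb E_p^{D}u-\mathbb E_p^{D\setminus i}u}{p}\,dp. \tag{1}$$

**Hardness Assumptions.** The Exponential Time Hypothesis (ETH) implies that, for some $\delta>0$, neither 3-Coloring nor Independent Set on $\nu$ vertices has an $O(2^{\delta\nu})$ algorithm [12]. Its strong form (SETH) says that for every $\varepsilon>0$ there is a $w$ such that $w$-SAT on $\nu$ variables has no $O((2-\varepsilon)^\nu)$ algorithm. Counting 3-colorings is #P-hard [13].

An *$(r,\Delta)$-CSP* has $r$ variables with domain $[\Delta]=\{1,\dots,\Delta\}$ and one constraint on each pair of variables.

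## 3 Data Importance for Non-Additive Utilities

### 3.1 Formal Problem Definition

**Model.** Training tuples are pairs $(x_i,y_i)\in\mathbb Q^d\times\{0,1\}$. The prediction $h_S(v)$ is the label of the tuple of $S$ nearest to $v$ in Euclidean distance, with ties going to the smaller index. We set $h_\emptyset=0$. Another convention for $\emptyset$ shifts all Shapley values by one known number.

The validation multiset is divided into a constant number $c$ of nonempty *cells*, one for each combination of true label and sensitive group. Let $\pi_j$ be the share of the validation set in cell $j$. Let $\rho_j(S)$ be the fraction of that cell on which $h_S=1$.

**Metrics.** A *metric* is a fixed expression $g(\pi,\rho)$ built from rational constants and $+,-,\times,\div,\max,\min$, with $x/0:=0$. The utility is $u(S)=g(\pi,\rho(S))$. We evaluate metrics only at rational arguments.

- The metric has *degree $k$* if $g(\pi,\cdot)$ is a polynomial on $[0,1]^c$ for every $\pi$, and $k$ is the largest degree that occurs.
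- The metric is *non-polynomial* if, for some $\pi$, $g(\pi,\cdot)$ agrees with no polynomial on $(0,1)^c$.

For each $\pi$, the function $g(\pi,\cdot)$ is a rational function of bounded degree on some open box. To see this, shrink the box at each operation until the relevant denominator or difference is identically zero or has constant sign. It follows that every metric continuous in $\rho$ is of one of the two kinds.

**Examples.** Accuracy and the false negative rate have degree 1. The $k$-th power of a gap between two groups has degree $k$. Precision, F1 and worst-group accuracy are non-polynomial, as is the *equalized odds difference*

$$\max\{|TPR_1-TPR_2|,\ |FPR_1-FPR_2|\}.$$

The problem $\mathrm{Shap}_d(g)$ is to compute $\varphi_i$ exactly, given the two datasets and $i$. We write $d=\infty$ when the dimension is part of the input. Running times omit factors polynomial in $d$ and in the length of a coordinate.

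### 3.2 Prior Work and Challenges

The closest hardness results are due to Zhang et al. [5], for Banzhaf values of weighted KNN, and to Lyu and Peng [6], for Shapley values of weighted KNN and of KNN regression with absolute loss. They use one validation point, large numbers written in binary, and growing $K$. Those problems are in PTIME for constant $K$.

Here $K=1$ and there are no weights. Each prediction is easy to analyze, so hardness must come from correlations between predictions, and the geometry restricts those correlations.

## 4 The Limits of Exact Computation

### 4.1 Overview

**Theorem 4.1.** *Let $g$ be any non-polynomial metric.*

1. *$\mathrm{Shap}_1(g)$ is solvable in time $N^{O(c)}$.*
2. *$\mathrm{Shap}_2(g)$ is #P-hard and solvable in time $N^{O(\sqrt n)}$. Under ETH it has no $2^{o(\sqrt n)}\mathrm{poly}(N)$ algorithm.*
3. *Under ETH, $\mathrm{Shap}_d(g)$ has no $2^{o(n)}\mathrm{poly}(N)$ algorithm for any $d\ge3$.*
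4. *Under SETH, $\mathrm{Shap}_\infty(g)$ has no $(2-\varepsilon)^n\mathrm{poly}(N)$ algorithm for any $\varepsilon>0$.*

Enumerating all coalitions matches parts 3 and 4.

**Theorem 4.2.** *There are absolute constants $\beta,\beta',k_0>0$ such that the following holds for every metric $g$ of degree $k\ge2$.*

1. *$\mathrm{Shap}_1(g)$ is solvable in time $N^{O(c)}$.*
2. *$\mathrm{Shap}_2(g)$ is solvable in time $O(N^{\beta'\sqrt k})$. If $k\ge k_0$, ETH excludes time $O(N^{\beta\sqrt k})$.*
3. *For $d\ge3$, $\mathrm{Shap}_d(g)$ is solvable in time $O(N^{\beta' k})$. If $k\ge k_0$, ETH excludes time $O(N^{\beta k})$.*
4. *$\mathrm{Shap}_\infty(g)$ is solvable in time $m^kn^{O(k)}$. SETH excludes time $m^{k-\varepsilon}\mathrm{poly}(n)$ for every $\varepsilon>0$.*

In fixed dimension, all hard instances have $O(\log N)$-bit coordinates.

### 4.2 Canonical ML Pipelines

Among continuous metrics, the additivity assumption in [1] can be relaxed to polynomiality and no further.

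**Corollary 4.3.** *Fix $K$ and a metric continuous in $\rho$. KNN Shapley over map, fork and one-to-many join pipelines is in PTIME if the metric has finite degree. Otherwise it is #P-hard, already for fork pipelines that output one feature.*

### 4.3 Approximating Equalized Odds

**Theorem 4.4.** *For equalized odds difference, distinguishing $\varphi_i=0$ from $\varphi_i\le-2^{-n}/N^2$ is NP-hard for $d=2$. The ETH and SETH bounds of Theorem 4.1 also hold for this task.*

Thus, unless P = NP, no polynomial-time method guarantees the sign of a value or any multiplicative approximation to it. Monte Carlo sampling achieves additive error $\varepsilon$ in time $\mathrm{poly}(N)/\varepsilon^2$. For $d\ge3$, the randomized form of ETH excludes improving this to $\mathrm{poly}(N)/\varepsilon^{o(1)}$.

## 5 Reduction Framework: Shapley Values over Empty Balls

This section gives the constructions. The remaining proofs and the algorithms are in Appendix A.

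### 5.1 Probes

Let $P$ be a set of $n$ training tuples at distinct positions, with $d\ge2$. A *probe* is a ball $B$ whose boundary contains exactly two tuples, one of each label. We call these its *guards*. Define

$$e_B(S)=\mathbb 1\{S\text{ contains both guards of }B\text{ and no tuple in its interior}\}.$$

**Lemma 5.1.** *Given $M$ probes, in time $M\cdot\mathrm{poly}(n)$ one can perturb the tuples and find points $v_B^+,v_B^-$ such that*

$$h_S(v_B^+)-h_S(v_B^-)=e_B(S)\qquad\text{for all }B\text{ and }S.$$

*Here $e_B$ refers to the positions before the perturbation.*

A *score* is an integer combination $X=\sum_Bw_Be_B$. Write $\|X\|=\sum_B|w_B|$. For a function $F$ on subsets of $P$, put

$$\Lambda_\ell[F]=\int_0^1p\,q^\ell\,\mathbb E_p^PF\,dp.$$

The number $\Lambda_0[F]$ is a combination of all the values $F(S)$ with positive coefficients. The numbers $\Lambda_0[F],\dots,\Lambda_n[F]$ determine the polynomial $\mathbb E_p^PF$ in polynomial time, because the Gram matrix of $1,q,\dots,q^n$ for the weight $p$ is nonsingular.

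**Lemma 5.2.** *Suppose we have an oracle for $\mathrm{Shap}_d(g)$. The following can be done with queries that have at most $n+\ell+2$ training tuples.*

1. *If $g$ is non-polynomial, we can compute $\Lambda_\ell[\mathbb 1\{X=\tau\}]$ for every $\tau$ in time $\mathrm{poly}(n,\ell,\|X\|)$.*
2. *If $g$ has degree $k$, we can compute $\Lambda_\ell[X^j]$ for every $j\le k$. This takes time $O_g(\|X\|)\,\mathrm{poly}(n,\ell,\log\|X\|)$, with a polynomial independent of $g$. Each query has $O_g(\|X\|)$ validation tuples.*

So a non-polynomial metric reveals the distribution of any score, and a metric of degree $k$ reveals its first $k$ moments.

### 5.2 Probes in the Plane

Take an $(r,\Delta)$-CSP. We first express it through inequalities on a $2r\times2r$ grid. For $i\in[2r]$, let $\bar i\in[r]$ be congruent to $i$ modulo $r$.

The square in column $i$ and row $j$ holds a pair $(a,b)\in[\Delta]^2$. Its *row value* is $a$ if $j\le r$, and $\Delta+1-a$ otherwise. Its *column value* is $b$ if $i>r$, and $\Delta+1-b$ otherwise. The pair is *allowed* if it obeys two rules.

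- We require $a=1$ if $i<\bar j$, and $a=\Delta$ if $i>\bar j+r$. We require $b=1$ if $j<\bar i$, and $b=\Delta$ if $j>\bar i+r$.
- Suppose none of these four cases applies. If $\bar i=\bar j$, the row and column values must be equal. Otherwise they must satisfy the constraint, as values of the variables $\bar j$ and $\bar i$ respectively.

Let $R=5\Delta^2$. For each allowed pair in each square, take the disk of radius $R$ centered at

$$\big((2R+1)i+2a,\ (2R+1)j+2b\big).$$

Place a tuple with label 1 at its rightmost point and a tuple with label 0 at its topmost point. Then $n\le8r^2\Delta^2$.

**Lemma 5.3.** *These disks are probes. Let $X=\sum_Be_B$ and $\kappa=4r^2$. Then $X\le\kappa$, and the value $\kappa$ is attained if and only if the CSP is satisfiable. The number of solutions is the coefficient of $p^{2\kappa}$ in*

$$\mathbb E_p\binom X\kappa=\mathbb E_p\,\mathbb 1\{X=\kappa\}.$$

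### 5.3 Probes in Three Dimensions

Three dimensions allow arbitrary bipartite interactions. In the first lemma below, probes play the role of edges. In the second, they play the role of vertices.

**Lemma 5.4.** *For a graph on $\nu$ vertices, one can construct $2\nu$ tuples in $\mathbb Q^3$ and a score $X$ with $\|X\|\le\nu^2$ whose maximum is the independence number.*

**Lemma 5.5.** *For an $(r,\Delta)$-CSP, one can construct $O(r^2\Delta^2)$ tuples in $\mathbb Q^3$ and $4^r$ scores $X_I$ with $\|X_I\|\le2r\Delta$, such that the number of solutions can be read off the polynomials $\mathbb E_p\binom{X_I}{2r}$.*

### 5.4 Probes in Unbounded Dimension

Place the tuples at the unit vectors of $\mathbb Q^n$, and designate two of them, with different labels, as guards. For a set $A$ of other tuples, take the center with coordinates $1$ on $A$, $0$ on the guards and $-1$ elsewhere. The ball with this center through the guards is a probe whose interior tuples are exactly $A$.

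## 6 Related Work

**Nearest-Neighbor Valuation.** The exact algorithms in [1, 2, 4, 6] treat one validation tuple at a time and add the results. FairShap [3] keeps this property for fairness by using signed gaps and their average. Our results apply once gaps are combined nonlinearly, for example by an absolute value.

**Shapley Values in Databases.** Livshits et al. [7] and Standke and Kimelfeld [8] classify queries by their join structure. Our hard instances have no joins. Recovering counts from Shapley values by duplicating players and solving a linear system comes from this literature [7, 9]. The telescoping quantity in Appendix A.2 is a weighted form of the Hart–Mas-Colell potential [11].

**Geometric Complexity.** Encoding grid inequalities by slightly displaced disks follows Marx and Sidiropoulos [14]. Square-root exponents in the plane, and their loss in higher dimension, are known for facility location and clustering [15, 16]. Our set-cover encoding of SAT is that of Pătraşcu and Williams [18].

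The planar algorithms use inclusion–exclusion by Euler characteristic [19] and the local convexity test of Mehlhorn et al. [20]. One of them also uses a counting theorem of Marx and Miltzow [17].

## 7 Conclusion

Exact nearest-neighbor Shapley values extend from additive to polynomial metrics, at a cost set by the degree and the dimension. Non-polynomial metrics are intractable from two features on. The bounds are worst-case and do not measure how well an additive surrogate performs on typical data. For non-polynomial metrics in the plane, a factor $\log N$ in the exponent remains between our upper and lower bounds.

## A Proofs and Details

### A.1 Proof of Lemma 5.1

Every non-guard lies strictly inside or outside a probe. This remains true under small enough movements of tuples and centers.

Move the tuples one at a time to nearby points of a fine grid. Each must avoid the earlier tuples and their reflections in the bisectors of earlier pairs, which excludes at most $n^3$ positions. Afterwards, distinct pairs have distinct bisectors.

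Move the center of $B$ to a nearby point on the bisector of its guards that lies on no other bisector. Any $dn^2$ points of a short moment curve in that bisector include such a point. Seen from there, the interior tuples come first, then the two tied guards, then the rest, with no other ties.

Let $v_B^+$ and $v_B^-$ be tiny displacements of this point toward the guards with labels 1 and 0. Their distance orders differ only by exchanging the guards. The predictions therefore differ exactly when $e_B(S)=1$, and in that case they are 1 and 0.

All margins are rational expressions in the given coordinates, and their bit length is polynomial. In fixed dimension, $O(\log N)$-bit input gives $O(\log N)$-bit output. ∎

### A.2 Proof of Lemma 5.2

Add *anchors* $t^0,t^1$, with labels 0 and 1, outside all probes. Then apply Lemma 5.1. With $W=\|X\|$, we get $X=Z^+-Z^-$, where each of $Z^\pm$ is a sum of predictions over a multiset of $W$ points.

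**Step 1: forcing the anchors to be present.** Fix a validation set. For $D\subseteq P\cup\{t^0,t^1\}$, let

$$J_\ell(D)=\int_0^1q^\ell\,\frac{\mathbb E_p^Du-u(\emptyset)}p\,dp .$$

Add $\ell$ copies of a tuple $i\in D$, with indices adjacent to that of $i$. Then $i$ has a nonzero marginal contribution only when all its copies are absent. By (1), its Shapley value is $J_\ell(D)-J_\ell(D\setminus i)$. Since $J_\ell(\emptyset)=0$, we obtain $J_\ell(D)$ from $|D|$ queries.

Let $F(S)=u(S\cup\{t^0,t^1\})$. Conditioning on each anchor gives

$$p^2\,\mathbb E_p^PF=\sum_{A\subseteq\{t^0,t^1\}}(-q)^{2-|A|}\,\mathbb E_p^{P\cup A}u .$$

The coefficients on the right sum to $p^2$. Hence

$$\Lambda_\ell[F]=u(\emptyset)\Lambda_\ell[1]+\sum_A(-1)^{|A|}J_{\ell+2-|A|}(P\cup A).$$

This takes $O(n)$ queries, each with at most $n+\ell+2$ training tuples. From now on, predictions are evaluated with both anchors present, which does not change $X$.

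**Step 2: prescribing the rates.** Fix $\pi$, and let $Z$ be the sum of the predictions over a multiset $U$ of $M$ points. Let $a,b\in\mathbb Z_{\ge0}^c$ and the integer $L$ satisfy $a_j+Mb_j\le L$ for all $j$.

Fill cell $j$ with $b_j$ copies of $U$, with $a_j$ points at $t^1$, and with $L-a_j-Mb_j$ points at $t^0$. Replicate the cells in proportion to $\pi$. This validation set has size $O_\pi(L)$ and rates $(a+Zb)/L$. So Step 1 computes

$$\Lambda_\ell\big[g\big(\pi,(a+Zb)/L\big)\big]. \tag{2}$$

**Step 3: metrics of degree $k$.** Choose $\pi$ where the degree is $k$. Choose a positive integer vector $b$ at which the top homogeneous part is nonzero. Then $\gamma(x)=g(\pi,xb)$ has degree $k$.

For $\lambda,s\in\{0,\dots,k\}$, apply (2) with $Z=Z^++\lambda Z^-$, $a=sb$ and $L=(k+M)\max_jb_j$. The $k+1$ translates $z\mapsto\gamma((s+z)/L)$ span the polynomials of degree at most $k$. So we obtain $\Lambda_\ell[(Z^++\lambda Z^-)^j]$ for all $j\le k$. This is a polynomial of degree at most $k$ in $\lambda$. Interpolating and setting $\lambda=-1$ proves part 2.

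**Step 4: a non-polynomial line.** Let $g(\pi,\cdot)$ be non-polynomial. We claim that its restriction $\gamma$ to some axis-parallel rational line in $(0,1)^c$ is not a polynomial, yet equals a rational function $f$ on an open interval $I$.

Suppose there is no such line. Take an open box $I_1\times\dots\times I_c$ on which $g$ is rational. On every axis-parallel rational line through the box, $g$ is then a polynomial of bounded degree. Lagrange interpolation, one coordinate at a time, shows that $g$ equals a polynomial $G$ on the box.

Now assume $g=G$ on $(0,1)^{j-1}\times I_j\times\dots\times I_c$. On each line in direction $j$ through this set, $g$ is rational on an interval. It is therefore a polynomial on the line, and equals $G$ there. By induction, $g=G$ on $(0,1)^c$, a contradiction.

**Step 5: inverting along that line.** Let $Z=Z^++(W+1)Z^-$ and $M=W(W+2)$. The value of $Z$ determines $X$. Take $L=CM$, where $C$ is a sufficiently large and sufficiently divisible constant depending only on $g$. Let $b$ be the unit vector along the line. With the appropriate vectors $a$, (2) gives

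$$\sum_{z=0}^M\gamma\Big(\frac{s+z}L\Big)\,\Lambda_\ell[\mathbb 1\{Z=z\}]\qquad(1\le s\le L-M-1).$$

It suffices to show that this linear system has full column rank. Suppose a nonzero vector $(\mu_z)$ lies in its kernel.

The rational function $\sum_z\mu_zf(x+z/L)$ has numerator degree $O_f(M)$ and at least $|I|L-M-1$ zeros. For large $C$, it vanishes identically.

This forces $f$ to be a polynomial. Otherwise, take a complex pole $\zeta$ of least real part and the largest $z$ with $\mu_z\ne0$. Exactly one term has a pole at $\zeta-z/L$, so the sum cannot vanish.

Since $\gamma$ is not a polynomial, there is a rational $x_0\in(0,1)$, depending only on $g$, with $\gamma(x_0)\ne f(x_0)$. The sequence $\eta_s=\gamma(s/L)-f(s/L)$ satisfies $\sum_z\mu_z\eta_{s+z}=0$ for $1\le s\le L-M-1$. It also has $M+1$ consecutive zeros, coming from $I$.

Solving the recurrence forwards and backwards gives $\eta_s=0$ for $M<s<L-M$. By the choice of $C$, this range contains the integer $x_0L$, a contradiction. This proves part 1. ∎

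### A.3 Proof of Lemma 5.3

A *tiling* chooses one allowed pair per square so that $a$ is nondecreasing along rows and $b$ is nondecreasing along columns.

**Tilings correspond to solutions.** For a variable $v\in[r]$, follow the loop

$$(v,v)\to(v+r,v)\to(v+r,v+r)\to(v,v+r)\to(v,v).$$

Read row values on its horizontal sides and column values on its vertical sides. The values never decrease, and they agree at the corners. So they are constant, and we assign this constant to $v$.

For $v<w$, the two loops cross at $(v+r,w)$, where the constraint is enforced. Every coordinate not read by a loop is fixed by the first rule. Conversely, each solution gives a tiling by these prescriptions. Thus tilings and solutions are in bijection.

**The geometry enforces the inequalities.** Consider the rightmost point of the disk $(i,j,a,b)$, and a disk $B'=(i',j',a',b')$. Put $s=a-a'$ and $t=b-b'$. The squared distance from the point to the center of $B'$, minus $R^2$, is

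$$\begin{cases}4Rs+4s^2+4t^2&\text{if }(i',j')=(i,j),\\ -2R(2s-1)+(2s-1)^2+4t^2&\text{if }(i',j')=(i+1,j).\end{cases}$$

In all other cases it is positive, because one coordinate differs by more than $R$.

We have $|s|,|t|<\Delta$ and $R=5\Delta^2$. So the first expression is negative exactly when $s<0$, and zero only when $s=t=0$. The second is negative exactly when $s>0$, and never zero. The same holds for topmost points with the coordinates exchanged. Hence the tuples are distinct and each disk is a probe.

Call two disks *compatible* if neither contains a guard of the other. Distinct disks of one square are incompatible. Horizontal neighbors are compatible exactly when $a\le a'$, and vertical neighbors exactly when $b\le b'$. All other pairs are compatible.

A product of indicators $e_B$ is not identically zero exactly when its disks are pairwise compatible. So $X\le\kappa$, and

$$\mathbb E_p\binom X\kappa=p^{2\kappa}\sum_{\text{tilings}}q^{\#\{\text{tuples interior to some chosen disk}\}}.$$

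Dividing by $p^{2\kappa}$ and setting $p=0$ counts the tilings. ∎

### A.4 Proofs of Lemmas 5.4 and 5.5

**Lemma 5.4.** We use the classical configuration of two skew lines. For $a,b\in[\nu]$, place $s_a=(a,0,1)$ with label 1 and $t_b=(0,b,-1)$ with label 0.

The point $(a,b,(b^2-a^2)/4)$ is equidistant from $s_a$ and $t_b$, and strictly farther from all other tuples. So $e_{ab}=\mathbb 1\{s_a,t_b\in S\}$ is a probe indicator. Let

$$X=\sum_ae_{aa}-\sum_{ab\in E,\ a<b}e_{ab}.$$

With $A=\{a:s_a,t_a\in S\}$, we have $X(S)\le|A|-|E(A)|$, which is at most the independence number. Keeping exactly the tuples of a maximum independent set gives equality. ∎

**Lemma 5.5.** Let $T=r\Delta$, and index the variable–value pairs by $[T]$. Call $(a,b)\in[T]^2$ an *edge* if $a=b$, or if $a$ and $b$ belong to different variables and satisfy their constraint.

A *selection* takes one row $a$ and one column $b$ for each variable. It spans $r^2$ edges exactly when its rows and its columns describe the same solution.

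Pad the edges with pairs that have one coordinate in $[T]$ and the other in $(T,2T]$, until each of the first $T$ rows and columns has exactly $T$ pairs. Then add guards $(a,\pm3T)$ and $(\pm3T,b)$ for $a,b\in[T]$, labeled according to their sign. The other labels are arbitrary.

With $\Theta=10T^2$, place the pair $(a,b)$ at

$$(\Theta a,\ \Theta b,\ b^2-a^2).$$

Up to a term independent of $(a,b)$, its squared distance from $(2\Theta a_0,0,\Theta^2/2)$ is

$$2\Theta^2(a-a_0)^2+(b^2-a^2)^2 .$$

For $a_0\in[T]$, this is at most $16T^4$ on the non-guards of row $a_0$. It takes one common value in $[64T^4,81T^4]$ on the two guards of that row. It is at least $200T^4$ elsewhere.

So each row $a_0\in[T]$ has a probe whose interior holds exactly its $T$ pairs. The centers $(0,2\Theta b_0,-\Theta^2/2)$ do the same for columns.

Divide the probes into $2r$ classes, by variable and by row or column. For $I\subseteq[2r]$, let $X_I$ be the sum of the indicators in the classes of $I$. Inclusion–exclusion gives

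$$\sum_I(-1)^{|I|}\,\mathbb E_p\binom{X_I}{2r}=p^{4r}\sum_{\text{selections}}q^{\,2rT-\#\text{edges spanned}}.$$

After division by $p^{4r}$, the coefficient of $q^{2rT-r^2}$ is the number of solutions. ∎

### A.5 The Lower Bounds in Theorems 4.1 and 4.2

Padding with zero coordinates transfers hardness to higher dimensions.

**Theorem 4.1.** For part 2, 3-coloring an $r$-vertex graph is an $(r,3)$-CSP. Lemmas 5.2 and 5.3 count its solutions in polynomial time, using queries with $O(r^2)$ training tuples. This gives both #P-hardness and the ETH bound.

For part 3, use Lemma 5.4 and find the largest $\tau$ with $\Lambda_0[\mathbb 1\{X=\tau\}]>0$.

For part 4, take a $w$-CNF on $\nu$ variables. Use Section 5.4 with one tuple per variable, so that coalitions encode assignments. The violation of a clause is a signed sum of at most $2^w$ indicators $\mathbb 1\{S\cap A=\emptyset\}$. Therefore

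$$X=\mathbb 1\{\text{both guards present}\}\cdot(1-\#\text{violated clauses})$$

is a score of polynomial norm. The formula is satisfiable exactly when $\Lambda_0[\mathbb 1\{X=1\}]>0$. The queries have at most $\nu+4$ training tuples.

**Theorem 4.2.** For parts 2 and 3, split a $\nu$-vertex graph into $r$ nearly equal blocks. Its 3-colorability becomes an $(r,\Delta)$-CSP with $\Delta=3^{\lceil\nu/r\rceil}$. Apply Lemma 5.3 with $r=\lfloor\sqrt k/2\rfloor$, or Lemma 5.5 with $r=\lfloor k/2\rfloor$. Only moments of order at most $k$ are needed.

By Lemma 5.2, the queries have size $O_g(\Delta^2)$. The reduction takes time $O_g(\Delta^{C})$ for an absolute constant $C$. An $O(N^e)$ algorithm would thus decide 3-colorability in time $3^{(C+2e)\nu/r}\mathrm{poly}(\nu)$. ETH forces $C+2e\ge\delta r/\log_23$, which gives both bounds for $k\ge k_0$.

For part 4, split the variables of a $w$-CNF into $k$ nearly equal blocks. Use Section 5.4 with one tuple per clause and one per block. For each assignment to a block, take the probe whose interior holds that block's tuple and the clauses the assignment satisfies. Let $X$ be the sum of these indicators.

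The formula is satisfiable exactly when some $k$ probes cover all $n-2$ non-guards. This happens exactly when $q^{n-2}$ occurs in $p^{-2}\,\mathbb E_p\binom Xk$. The queries have $n=\mathrm{poly}(\nu)$ and $m=O_g(2^{\nu/k})$. For $\varepsilon\le1$, time $m^{k-\varepsilon}\mathrm{poly}(n)$ would solve $w$-SAT in time $2^{(1-\varepsilon/k)\nu}\mathrm{poly}(\nu)$ for every $w$. ∎

### A.6 Proof of Theorem 4.4

In each of the three constructions for Theorem 4.1, the hard decision is whether $X(S)\ge\tau$ for some $S$, where $\tau\ge1$.

Far from the construction, add a translate of three tuples: $(-1,0)$ and $(1,0)$ with different labels, and a tuple $i$ at $(0,2)$. The centers $(0,0)$ and $(0,1)$ give probes $B$ and $B'$ guarded by the first two tuples. The interior of $B$ holds no tuple, and that of $B'$ holds only $i$. With $W=\|X\|$, set

$$Y_1=X+We_B+e_{B'},\qquad Y_2=(W+\tau)e_B .$$

By Lemma 5.1, each is a difference of two prediction sums over multisets of equal size. Use the multisets of $Y_1$ as the two cells with true label 1, and those of $Y_2$ as the two cells with true label 0. Pad all four with copies of one point to a common size $L$. Then

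$$u=\max(|Y_1|,|Y_2|)/L .$$

Adding $i$ changes nothing unless both new guards are present. If they are, $Y_1$ falls from $X+W+1$ to $X+W\ge0$, while $Y_2=W+\tau$. The marginal contribution is then $-\mathbb 1\{X\ge\tau\}/L$.

So $\varphi_i=0$ if $X<\tau$ everywhere. Otherwise $\varphi_i\le-2^{-n}/(nL)$, since every Shapley coefficient of an $n$-player game is at least $2^{-n}/n$. ∎

### A.7 The Upper Bounds in Theorems 4.1 and 4.2

By (1), it suffices to compute the polynomial $\mathbb E_pu$.

**One Feature.** Represent each occupied position by its present tuple of least index. The predictions between consecutive occupied positions depend only on their two representatives. Those beyond an extreme position depend only on its representative. A left-to-right dynamic program counts coalitions by last representative, size, and number of positive predictions in each cell. It takes time $N^{O(c)}$.

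**Degree $k$, Any Dimension.** Let $y_{(1)},\dots,y_{(n)}$ be the labels in order of distance from $v$, and put $y_{(0)}=y_{(n+1)}=0$. Let $A_{v,j}$ consist of the first $j$ tuples. Then

$$h_S(v)=\sum_{j=0}^n\big(y_{(j+1)}-y_{(j)}\big)\,\mathbb 1\{S\cap A_{v,j}=\emptyset\}. \tag{3}$$

A product of such indicators has expectation $q^{|\bigcup A_{v,j}|}$. Expanding $g$ gives time $m^kn^{O(k)}$.

**Lifting the Plane.** For tiny $\eta>0$, the order from each validation point $v$, including tie-breaking, is the order of the numbers $|x_i|^2+\eta i-2\langle x_i,v\rangle$. So each set in (3) has the form

$$A_\omega=\{i:\ |x_i|^2+\eta i-2\langle x_i,v\rangle<\theta\},\qquad\omega=(v,\theta)\in\mathbb Q^3,$$

with equality for no $i$. The inequality is affine in $\omega$, and also in the lifted tuple $\hat x_i=(x_i,|x_i|^2+\eta i)$. Since it is strict, either family of points can be perturbed into general position.

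**Lemma A.1.** *Let $Q$ be a simplicial 3-polytope. Let $H$ be an open halfspace that does not contain $Q$ and has no vertex of $Q$ on its boundary. Summing over the proper nonempty faces of $Q$,*

$$\sum_{\sigma\subset H}(-1)^{\dim\sigma}=\mathbb 1\{H\text{ contains a vertex of }Q\}.$$

*Proof.* Retract the part of each face that lies in $H$ linearly onto the span of that face's vertices in $H$. This deforms $\partial Q\cap H$ onto the complex of faces contained in $H$. The set $\partial Q\cap H$ is an open disk if $H$ contains a vertex, and is empty otherwise. Compare Euler characteristics. ∎

**Degree $k$ in the Plane.** By polarization, $g$ is a combination of $O_g(1)$ powers of linear forms in $\rho$. By (3), each form is

$$Z=\sum_{\omega\in\Omega}w_\omega\mathbb 1\{S\cap A_\omega=\emptyset\},\qquad|\Omega|\le m(n+1).$$

We compute $\mathbb E_pe^{\xi Z}$ modulo $\xi^{k+1}$. Let $H_i$ be the halfspace of those $\omega$ with $i\in A_\omega$, and let $\alpha_\omega=e^{\xi w_\omega}-1$. Then

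$$\mathbb E_pe^{\xi Z}=\sum_{F\subseteq\Omega}q^{\#\{i:\,H_i\cap F\ne\emptyset\}}\prod_{\omega\in F}\alpha_\omega .$$

Take a tetrahedron below all the $H_i$, with vertex set $\Omega_0$. Take a point $o$ in its interior and a ray from $o$, all in general position. Group the sets $F$ by $Q=\mathrm{conv}(F\cup\Omega_0)$. By Lemma A.1, the group of $Q$ contributes

$$\prod_{\omega\in\Omega\text{ a vertex of }Q}\alpha_\omega\ \prod_{\omega\in\Omega\cap\mathrm{int}\,Q}(1+\alpha_\omega)\ \prod_\sigma q^{(-1)^{\dim\sigma}\#\{i:\,\sigma\subset H_i\}} .$$

Each point of $\Omega\cap\mathrm{int}\,Q$ lies in exactly one tetrahedron spanned by $o$ and a facet. So the contribution is a product of factors, each depending on a single vertex, edge or facet. Since $\xi$ divides $\alpha_\omega$, only polytopes with $\nu\le k+4$ vertices contribute.

For each such $\nu$, enumerate the oriented triangulated spheres on vertex set $[\nu]$ with one marked triangle. There are $O_k(1)$ of them. For each, sum the product above over the maps $\psi:[\nu]\to\Omega\cup\Omega_0$ satisfying three conditions:

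1. Each triangle is positively oriented with respect to $o$, and its plane has $\Omega_0$ on the closed side containing $o$.
2. The ray meets the marked triangle and no other.
3. For adjacent triangles, the remaining vertex of each lies strictly on the same side of the other's plane as $o$.

These maps are exactly the labelings of boundaries of the polytopes $Q$. Every such labeling clearly satisfies the conditions. Conversely, condition 1 makes radial projection from $o$ a branched covering of the sphere, and condition 2 gives it degree one. So the cones over the triangles tile space. Consider the function that vanishes at $o$, is linear on each cone, and equals 1 on its triangle. By condition 3 it is convex across every wall, hence convex. The triangles therefore bound a convex polytope, which contains $\Omega_0$ by condition 1.

Each $Q$ is counted $\nu!$ times, and we divide by this number.

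To evaluate the sum, use one variable per triangle, ranging over triples of points. Charge each vertex and edge factor to one incident triangle. Every constraint, including agreement on shared vertices, involves one triangle or two adjacent ones. The adjacency graph is planar with at most $2k+4$ nodes, so its treewidth is $O(\sqrt k)$. Dynamic programming over a tree decomposition takes time $O_k(N^{O(\sqrt k)})$.

**Arbitrary Metrics in the Plane.** We use Theorem 5 of Marx and Miltzow [17]. Take $n$ planar points, with no three collinear and no four cocircular. Let $\mathcal L$ be a list of empty triangles whose vertices and edges carry strings of length $n^{O(1)}$. Then the triangulations of the point set with annotated vertices and edges, all of whose triangles belong to $\mathcal L$, can be counted in time $(n|\mathcal L|)^{O(\sqrt n)}$.

We may assume $m\le2^n$, since otherwise enumeration takes polynomial time. Let $Z(S)$ be the integer whose digits in base $m+1$ are the numbers of positive predictions in the cells. It suffices to compute

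$$\Phi(s,t)=\sum_Ss^{|S|}t^{Z(S)} .$$

Add three *corners* whose projections surround all the $x_i$. Place them so high that they lie outside all the halfspaces defining the sets $A_\omega$, and so that all $\hat x_i$ lie below their plane. Perturb all points and their projections into general position.

Let $Q_S$ be the convex hull of the corners and the lifted tuples of $S$. Its lower facets project to a triangulation of the corner triangle. For $S=\emptyset$, the only lower facet is the triangle of corners. By (3) and Lemma A.1,

$$Z(S)=z_0+\sum_\sigma z(\sigma),$$

where $\sigma$ ranges over the lower faces of $Q_S$, $z_0=Z(\emptyset)$, and the integer $z(\sigma)$ depends only on $\sigma$.

The coalitions with a given hull consist of its non-corner vertices and any set of tuples above its lower surface. So $t^{-z_0}\Phi$ is a sum, over convex surfaces, of products of the following weights:

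- $t^{z(\sigma)}$ for each face $\sigma$;
- $s$ for each non-corner vertex;
- $(1+s)^{a(\sigma)}$ for each facet $\sigma$, where $a(\sigma)$ counts the tuples strictly above it.

For each potential facet, fix a triangulation of all points in its projection. This refines every surface to a unique triangulation of all $n+3$ points. Annotate each edge with the facets on its two sides. Admit a small triangle when the following hold:

- Its three edges name the same facet on its side, and it belongs to the fixed triangulation of that facet.
- Across an edge interior to that facet, the same facet is named.
- Across a side of that facet, the annotation names a facet sharing this side at a convex angle. On the outer boundary, it names the exterior.

In an admitted triangulation, the second rule forces each named facet to appear in full. The facets then form a locally convex surface over the corner triangle, and such a surface is convex. So admitted annotated triangulations are in bijection with convex surfaces.

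Finally, evaluate $\Phi$ at nonzero $s,t$ modulo a prime $\mathfrak p$. Represent each weight by an integer $w\in[\mathfrak p]$. Realize it by a counter ranging over $[w]$, stored in the annotation of the vertex, the edge, or a designated side of the facet. The resulting list $\mathcal L$ has size $\mathrm{poly}(n,\mathfrak p)$.

The polynomial $\Phi$ has degree $N^{O(c)}$ and coefficients at most $2^n$. Interpolation and Chinese remaindering over $O(n)$ primes of size $N^{O(c)}$ recover it in total time $N^{O(\sqrt n)}$. ∎

### A.8 Proof of Corollary 4.3

Suppose the metric has degree $k$. Expand it into products of at most $k$ predictions. For each product, enumerate the lists of at most $K$ nearest pipeline outputs of its validation tuples. There are polynomially many choices, and each requires certain outputs to be present and certain others to be absent.

For map and fork pipelines, the probability of this event factors over the input tuples. For one-to-many joins, it factors over the dimension tuples and, given the state of a dimension tuple, over its fact tuples. So $\mathbb E_pu$ is computable in polynomial time.

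Now suppose the metric is non-polynomial, and take an instance of $\mathrm{Shap}_2(g)$. Move its $j$-th validation point to $3nj\in\mathbb Q$. For each $j$, let each training tuple fork into $K$ outputs that carry its label. Place them at $3nj+a$, where $a\in[n]$ is the tuple's original distance rank from that validation point.

For every nonempty coalition, the $K$ nearest outputs are copies of the original nearest neighbor. The two games are identical, so Theorem 4.1 gives #P-hardness. ∎
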